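# On Equidistant Constellations, Independent Bit-Levels Approach the Full Shaping Gain If and Only If the Dimension Is Even

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic shaping with independent bit-levels is studied for one-to-one binary labelings of equidistant signal points in $d$ real dimensions. The labeling, the number of bit-levels, and their distributions are arbitrary. The full shaping gain of 1.53 dB can be approached if and only if $d$ is even. In particular, it can be approached with quadrature amplitude modulation (QAM) but not with amplitude shift keying (ASK). For odd $d$, the least loss lies between $e^{-Kd\ln^2(2d)}$ and $Ke^{-\kappa d}$ nats, where $K,\kappa>0$ are absolute constants. The converse uses the prime number theorem. On the additive white Gaussian noise (AWGN) channel with fixed point spacing and power tending to infinity, the same dichotomy holds for mutual information. In this regime, independent bit-levels on QAM also attain the bit-metric decoding rate of Gray labeled ASK with Maxwell–Boltzmann inputs. On ASK with sufficiently large spacing, they do not.

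## I. Introduction

In bit-interleaved coded modulation [1], [2], a label $\boldsymbol B=(B_1,\dots,B_m)$ selects a signal point, and the receiver computes one metric for each bit-level $B_i$ from the channel output $Y$. Böcherer [3] showed that such *bit-metric decoding* (BMD) achieves

$$
\mathsf R_{\rm BMD}=\Big[\mathbb H(\boldsymbol B)-\sum_{i=1}^m\mathbb H(B_i|Y)\Big]^+ \tag{1}
$$

for every label distribution. If the bit-levels are independent, (1) reduces to the rate $\sum_i\mathbb I(B_i;Y)$ of Guillén i Fàbregas and Martinez [4]. Independence is attractive because each level can then be shaped by its own binary device.

Two arguments for dependent bit-levels are given in [3]. The first is a noiseless channel on which two of four labels have infinite cost. The second is numerical: for Gray labeled 32-ASK at 3.8 bits per channel use, the gap to ASK capacity is 0.46 dB with independent levels and 0.008 dB with dependent levels. Both arguments fix the labeling. We ask whether the advantage of dependence survives when the cost is energy and the labeling is chosen as well as possible.

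The closest earlier work is product distribution matching [5]–[7], which shapes the levels of an ASK label independently. With a natural binary label for shaping and a Gray label for decoding, it loses 0.16 dB for 64-ASK at 4 bits per channel use [7]. Agrell and Alvarado [8] characterize the constellations with independent levels that are optimal in the limit of low signal-to-noise ratio. Relabeling a given source to make its bits nearly independent is studied in [9]. We know of no earlier lower bound on the shaping loss that holds for all labelings and all constellation sizes.

We show that the answer depends on the parity of the number $d$ of jointly labeled real dimensions. For even $d$, an explicit labeling makes the loss vanish. For odd $d$, a positive loss remains for every one-to-one labeling of equidistant points, however many levels are used. The construction combines two known facts: a geometric distribution on rings of equal area approximates a planar Gaussian [10], [11], and a geometric random variable has independent binary digits [12] (see [13] for a use in channel coding). The main work is the converse.

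Sec. II states the main result and gives the construction. Sec. III derives the converse from an integrality lemma, and Sec. IV treats the AWGN channel. Open questions are in Sec. V, and the longer proofs are in the appendices.

## II. Main Result

Entropies are in nats. The letters $K$ and $\kappa$ denote positive absolute constants whose values may change from line to line.

Let $\Lambda=(\mathbb Z+\frac12)^d$. Up to scaling, $\Lambda$ is the ASK grid for $d=1$ and the QAM grid for $d=2$. A *labeling* is an injective map $x\colon\{0,1\}^m\to\Lambda$, and the channel input is $X=x(\boldsymbol B)$.

For a random point $X\in\Lambda$ of finite power, let $V$ be independent of $X$ and uniform on $[-\frac12,\frac12)^d$. Let $f$ be the density of $X+V$, and put

$$
\sigma^2=\tfrac1d\,\mathbb E\|X+V\|^2=\tfrac1d\,\mathbb E\|X\|^2+\tfrac1{12}.
$$

The *shaping loss* of $X$ is

$$
\delta(X):=\frac d2\ln(2\pi e\sigma^2)-\mathbb H(X)=\mathbb D(f\,\|\,g_\sigma), \tag{2}
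$$

where $g_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. It corresponds to an excess energy of $\frac{20}{\ln 10}\,\delta(X)/d$ dB. Uniform ASK has loss $\frac12\ln\frac{\pi e}6$, or 1.53 dB. The loss of the Maxwell–Boltzmann (MB) distribution $P_X(x)\propto e^{-\lambda\|x\|^2}$ on $\Lambda$ vanishes as $\lambda\to0$ [14].

Let $\delta_d$ be the infimum of $\delta(X)$ over all $m$, all labelings, and all distributions with independent bit-levels.

**Theorem 1.**

1. If $d$ is even, then $\delta_d=0$.
2. If $d$ is odd, then every labeling with independent bit-levels and every Gaussian density $g$ on $\mathbb R^d$ satisfy
$$
\|f-g\|_1\ge e^{-Kd\ln^2(2d)}. \tag{3}
$$
3. If $d$ is odd, then $e^{-Kd\ln^2(2d)}\le\delta_d\le Ke^{-\kappa d}$.

*Proof:* Statement 1) is shown in Sec. II-A and statement 2) in Sec. III. The lower bound in 3) follows from (2), (3), and Pinsker's inequality. The upper bound is shown in Appendix B. ∎

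**Remark 1.** The converse needs both the grid and the injectivity of the labeling. With many-to-one maps or freely placed points, uniform independent bits can approximate a Gaussian in every dimension.

### A. Independent Bit-Levels Suffice for QAM

List the points of $\Lambda$ as $x_0,x_1,\dots$ in order of nondecreasing norm. The open ball of radius $\|x_j\|-\sqrt d/2$ is covered by the unit cubes centered at $x_0,\dots,x_{j-1}$. If $v_d$ is the volume of the unit ball, this gives

$$
\|x_j+V\|\le (j/v_d)^{1/d}+\sqrt d. \tag{4}
$$

Let $d=2$, $0<w<1$, and $m=\lceil2\log_2(1/w)\rceil$. Choose independent bit-levels with $P_{B_i}(1)=1/(1+e^{2^{i-1}w})$, and transmit

$$
X=x_J,\qquad J=\sum_{i=1}^m2^{i-1}B_i .
$$

Then $P_J(j)\propto e^{-wj}$ for $0\le j<2^m$. We have $\mathbb EJ\le1/w$, and $w\,\mathbb EJ\to1$ as $w\to0$. Hence

$$
\mathbb H(X)=w\,\mathbb EJ+\ln\frac{1-e^{-w2^m}}{1-e^{-w}}=1-\ln w+o(1). \tag{5}
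$$

By (4) and Minkowski's inequality,

$$
2\sigma^2\le\big(1/\sqrt{\pi w}+\sqrt2\big)^2. \tag{6}
$$

Inserting (5) and (6) in (2) gives $\delta(X)\to0$. For any even $d$, we use $d/2$ independent copies. This proves statement 1).

Few levels need to be shaped. Let the $r$ most significant bits form an integer $J'$ with $P_{J'}(j)\propto e^{-wj}$, and let the other bits be uniform. As $m\to\infty$, the same calculation bounds the loss by

$$
1+\ln\big(\mathbb EJ'+\tfrac12\big)-\mathbb H(J')\le\ln\frac{\sinh(w/2)}{w/2}-\ln\big(1-e^{-w2^r}\big),
$$

where we used $1+\ln y\le wy-\ln w$. The bound is below 0.04 dB for $(r,w)=(4,0.39)$ and below 0.005 dB for $(r,w)=(6,0.135)$.

### B. The Least Loss for ASK Is Below 0.22 dB

Consider 32-ASK with a uniform sign and the natural amplitude label used in [5], so that $|X|=\frac12+B_1+2B_2+4B_3+8B_4$. Let $P_{B_i}(1)=0.46,\ 0.42,\ 0.33,\ 0.09$ for $i=1,2,3,4$. Then $\sigma^2\approx24.831$ and $\mathbb H(X)\approx3.0001$. Together with Theorem 1, this gives $0<\delta_1<0.025$, which is less than 0.22 dB.

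## III. Self-Information and the Parity of the Dimension

### A. Removing the Labeling

Let the bit-levels be independent. Uniform and deterministic levels add only constants to the self-information $-\ln P_{\boldsymbol B}(\boldsymbol B)$. After complementing bits where necessary, each remaining level has $P_{B_i}(1)=1/(1+e^{w_i})$ for a *weight* $w_i\in(0,\infty)$. Up to a constant, the self-information is

$$
S=\sum_iw_iB_i .
$$

Let $\varphi(t)=\mathbb E\,e^{\mathrm itS}$. This function does not depend on the labeling.

**Lemma 1.** For every Gaussian density $g$ on $\mathbb R^d$ and every real $t$,

$$
\Big|\,|\varphi(t)|-(1+t^2)^{-d/4}\Big|\le\sqrt{1+t^2}\;\|f-g\|_1 .
$$

*Proof:* The labeling is injective, so $f(X+V)=P_{\boldsymbol B}(\boldsymbol B)$ and $|\int f^{1-\mathrm it}|=|\varphi(t)|$. Under $g$, the variable $-\ln g$ is a constant plus half a $\chi^2_d$ variable. Hence $|\int g^{1-\mathrm it}|=|1-\mathrm it|^{-d/2}$. Finally, $y\mapsto y^{1-\mathrm it}$ is Lipschitz on $[0,\infty)$ with constant $\sqrt{1+t^2}$. ∎

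### B. An Integrality Lemma

If $f$ is nearly Gaussian, Lemma 1 says that $S$ imitates a gamma variable with shape parameter $d/2$. The next lemma shows that only integer shape parameters can be imitated arbitrarily well.

**Lemma 2.** Let $a\ge\frac12$ and $T\ge1$. Suppose a finite family of weights satisfies

$$
\Big|\ln|\varphi(t)|+\frac a2\ln(1+t^2)\Big|\le\frac1T,\qquad 0\le t\le T. \tag{7}
$$

Then

$$
\operatorname{dist}(a,\mathbb Z)\le Ka\,e^{-\kappa\sqrt{\ln T}}. \tag{8}
$$

*Proof:* See Appendix A. ∎

**Remark 2.** The integer found in the proof is the number of weights in a suitable octave $(\theta/2,\theta]$. The construction in Sec. II-A has one weight per octave. ASK would need half a weight per octave.

### C. Proof of the Converse

Let $d$ be odd and $a=d/2$. Choose $\ln T=K\ln^2(2d)$, with $K$ so large that the right-hand side of (8) is below $\frac12$ for all $d\ge1$.

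Suppose that $\|f-g\|_1\le(2T)^{-a-2}$. By Lemma 1, for $0\le t\le T$,

$$
\Big|\,|\varphi(t)|(1+t^2)^{a/2}-1\Big|\le(2T)^{a+1}\|f-g\|_1\le\frac1{2T}.
$$

Since $|\ln(1+y)|\le2|y|$ for $|y|\le\frac12$, condition (7) holds. Lemma 2 gives $\operatorname{dist}(a,\mathbb Z)<\frac12$, which is false. Thus $\|f-g\|_1>(2T)^{-a-2}$, and (3) follows. ∎

## IV. ASK and QAM on the AWGN Channel

Consider the channel

$$
Y=\Delta X+Z,\qquad \mathbb E\|\Delta X\|^2\le d\,\mathsf P,
$$

where $X\in\Lambda$ and $Z\sim\mathcal N(0,I)$. We fix $d$ and the point spacing $\Delta>0$, and we let $\mathsf P\to\infty$. The $o(1)$ and $O(\cdot)$ terms refer to this limit and may depend on $d$ and $\Delta$. We write

$$
h_{\mathsf P}=\tfrac12\ln(2\pi e\,\mathsf P/\Delta^2).
$$

### A. A Labeling for Noisy Channels

In Sec. II-A, neighboring points can have very different labels, which harms BMD. We therefore use that labeling only to select a large square tile, and we use the binary reflected Gray code (BRGC) inside the tile.

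Let $d=2$ and $k=\lfloor\frac14\log_2\mathsf P\rfloor$, and put

$$
X=2^kX'+X''. \tag{9}
$$

Here $X'$ is the input of Sec. II-A, with $w$ determined by $\Delta^24^k(1/\sqrt{\pi w}+\sqrt2)^2=2\mathsf P$. The point $X''$ is independent of $X'$ and uniform on the centered square $4^k$-QAM constellation, with the BRGC on each axis.

All bit-levels are independent, and there are $O(\ln\mathsf P)$ of them. Since $X+V$ is distributed as $2^k(X'+V)$, the power constraint holds by (6). For even $d$, we take $d/2$ independent copies, and (5) gives

$$
\mathbb H(X)=d\,h_{\mathsf P}+o(1). \tag{10}
$$

### B. Mutual Information

Let $\mathsf C(\mathsf P)$ be the supremum of $\mathbb I(X;Y)/d$ over all inputs on $\Lambda$ that meet the power constraint. Let $\mathsf C_{\rm ind}(\mathsf P)$ be the same supremum over all labelings with independent bit-levels.

**Theorem 2.** Fix any $\Delta>0$. If $d$ is even, then $\mathsf C(\mathsf P)-\mathsf C_{\rm ind}(\mathsf P)\to0$ as $\mathsf P\to\infty$. If $d$ is odd, then

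$$
\liminf_{\mathsf P\to\infty}\,[\mathsf C(\mathsf P)-\mathsf C_{\rm ind}(\mathsf P)]>0 .
$$

*Proof:* See Appendix C. ∎

### C. Bit-Metric Decoding

Our benchmark is shaped BMD [3] with MB inputs. Let $\mathsf R_{\rm MB}(\mathsf P)$ be the supremum of (1) over all $m$ and all MB distributions ($\lambda\ge0$) on BRGC labeled $2^m$-ASK with spacing $\Delta$ and power at most $\mathsf P$. Let $U_k(\Delta)=\sum_{i=1}^k\mathbb H(B_i|Y)$ for uniform BRGC labeled $2^k$-ASK, and let $U(\Delta)=\sup_kU_k(\Delta)$.

**Theorem 3.** The quantity $U(\Delta)$ is finite and tends to zero as $\Delta\to\infty$. For every fixed $\Delta>0$, the following hold as $\mathsf P\to\infty$.

1. $\mathsf R_{\rm MB}(\mathsf P)=h_{\mathsf P}-U(\Delta)+o(1)$.
2. For even $d$, the independent bit-levels of (9) satisfy
$$
\frac1d\sum_i\mathbb I(B_i;Y)=\mathsf R_{\rm MB}(\mathsf P)+o(1).
$$
3. For odd $d$,
$$
\mathsf C_{\rm ind}(\mathsf P)\le\mathsf R_{\rm MB}(\mathsf P)-\delta_d/d+U(\Delta)+o(1).
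$$

*Proof:* See Appendix D. ∎

By 2), labeling two ASK symbols jointly removes the asymptotic advantage of the benchmark at every spacing, with one label serving for both shaping and decoding. By 3), for odd $d$ and sufficiently large $\Delta$, even the mutual information of independent levels stays a constant below the benchmark.

## V. Conclusions

For one-to-one labelings of equidistant points, the full shaping gain requires dependent bit-levels exactly when the dimension is odd. The benefit of dependence observed for ASK in [3] therefore cannot be removed entirely by relabeling ASK, in the sense of Theorems 1 and 2. It can be removed asymptotically by labeling pairs of symbols.

We have not evaluated the constants in the converse, and the value of $\delta_1\in(0,0.025)$ remains open. It is also open whether the factor $\ln^2(2d)$ in Theorem 1 can be dropped. In our proof it comes from the error term of the prime number theorem.

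## Appendix A: Proof of Lemma 2

Let $\mu$ be the Möbius function. We use the prime number theorem in the form

$$
\Big|\sum_{n\le y}\frac{\mu(n)}n\Big|\le Ke^{-\kappa\sqrt{\ln y}},\qquad y\ge1. \tag{11}
$$

This follows by partial summation from $|\sum_{n\le y}\mu(n)|\le Kye^{-\kappa\sqrt{\ln y}}$ and $\sum_n\mu(n)/n=0$; see [15, Sec. 6.2]. Möbius inversion of Riemann sums, as used below, is a classical Tauberian device [16].

Put $L(t)=-\ln|\varphi(t)|=\sum_i\ell_{w_i}(t)$, where

$$
\ell_w(t)=-\frac12\ln\Big(1-\frac{\sin^2(wt/2)}{\cosh^2(w/2)}\Big)=\sum_{k\ge1}\frac{(-1)^{k+1}}k e^{-kw}(1-\cos kwt). \tag{12}
$$

The series is the expansion of $\ln(1+e^{-w})-\ln|1+e^{-w+\mathrm iwt}|$. It is the signed Lévy representation of a Bernoulli law; see [17]. Similarly,

$$
L_0(t):=\frac a2\ln(1+t^2)=a\int_0^\infty(1-\cos ut)\,e^{-u}\,\frac{du}u. \tag{13}
$$

*Step 1: Counting weights.* By (12),

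$$
\ell_w(t)\ge\tfrac12e^{-w}\sin^2(wt/2). \tag{14}
$$

The average of $\sin^2(wt/2)$ over $t\in[0,\tau]$ is at least $\kappa\min\{1,\tau^2w^2\}$. Averaging (7) therefore gives

$$
\sum_ie^{-w_i}\min\{1,\tau^2w_i^2\}\le Ka\ln(2\tau),\qquad1\le\tau\le T. \tag{15}
$$

We also need a crude bound on $L$ beyond $T$. We always have $\ell_w(t)\le\ln\coth(w/2)\le2/(e^w-1)$. For $t\ge1$ there are three cases.

- If $w\ge1$, then $\ell_w(t)\le Ke^{-w}$.
- If $1/t<w<1$, then $\ell_w(t)\le2/w\le2w^2t^3$.
- If $w\le1/t$, then $\ell_w(t)\le-\ln\cos(wt/2)\le w^2t^2$.

By (15) with $\tau=1$, we obtain

$$
0\le L(t)\le Kat^3,\qquad t\ge1. \tag{16}
$$

*Step 2: Test functions.* Let $G$ be a smooth function on $\mathbb R$ with compact support in $(0,2]$. Put $\|G\|=\max_{0\le j\le5}\sup|G^{(j)}|$, and define

$$
R(w)=\sum_{k\ge1}\frac{G(kw)}k,\qquad I=\int_0^\infty G(u)\,\frac{du}u .
$$

Let $c(t)=\frac2\pi\int_0^\infty e^uG(u)\cos(ut)\,du$. Integration by parts gives $|c(t)|\le K\|G\|\min\{1,t^{-5}\}$. Since $G(0)=0$, Fourier inversion gives

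$$
\int_0^\infty c(t)(1-\cos ut)\,dt=-e^uG(u),\qquad u\ge0 .
$$

We integrate (12) and (13) against $c$. All sums and integrals converge absolutely. Using $\sum_k(-1)^{k+1}G(kw)/k=R(w)-R(2w)$, we get

$$
\Big|\sum_i[R(w_i)-R(2w_i)]-aI\Big|=\Big|\int_0^\infty c\,(L-L_0)\,dt\Big|\le\frac{Ka\|G\|}T. \tag{17}
$$

The inequality uses (7) on $[0,T]$ and (16) on $[T,\infty)$.

*Step 3: Making $R$ nearly a step function.* By (15), at most $Ka$ of the numbers $w_i$ and $2w_i$ lie in $[1,2]$. Hence some interval $(\theta,\theta+h)\subset[1,2]$ contains none of them, where $h=1/(K_0a)$ for an absolute constant $K_0\ge8$.

Put $\eta=T^{-1/11}$. If $\eta>h$, then $\ln T<11\ln(K_0a)$, and the right-hand side of (8) exceeds one for a suitable $K$. We may thus assume $\eta\le h\le\frac14$.

Fix a smooth nonincreasing function $\rho$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $u>0$, define

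$$
\psi(u)=\rho\Big(\frac{u-\theta}h\Big),\qquad G_0(u)=\sum_{n\ge1}\frac{\mu(n)}n\psi(nu),\qquad G(u)=\Big[1-\rho\Big(\frac u\eta-1\Big)\Big]G_0(u).
$$

The values $\psi(w_i)$ and $\psi(2w_i)$ are zero or one, so

$$
n_0:=\sum_i[\psi(w_i)-\psi(2w_i)]
$$

is an integer.

The function $G$ is supported in $[\eta,2]$. On this interval only terms with $n\le2/\eta$ contribute to $G_0$. Thus $|G_0|\le K/\eta$, and $|G_0^{(j)}|\le K(h\eta)^{-j}\le K\eta^{-2j}$ for $1\le j\le5$. The product rule gives

$$
\|G\|\le K\eta^{-10}. \tag{18}
$$

The value $G_0(u)$ is the average of $\sum_{n\le v/u}\mu(n)/n$ with respect to the probability density $-\psi'(v)$ on $[1,2]$. By (11),

$$
|G_0(u)|\le E(u):=Ke^{-\kappa\sqrt{\ln(1/u)}},\qquad0<u\le1 .
$$

Möbius inversion gives $\sum_kG_0(kw)/k=\psi(w)$. Moreover, $G=G_0$ on $[2\eta,\infty)$, the function $E$ is increasing, and $1/k\le2\ln(1+1/k)$. Therefore, for every $w>0$,

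$$
|R(w)-\psi(w)|\le\sum_{k:\,kw<2\eta}\frac{E(kw)}k\le2\int_0^{4\eta}E(u)\,\frac{du}u=:\varepsilon. \tag{19}
$$

Substituting $y=\ln(1/u)$ shows that $\varepsilon\le Ke^{-\kappa\sqrt{\ln(1/\eta)}}$.

*Step 4: Summing over the weights.* With $F(u)=G(u)/u$, the sum $R(w)=w\sum_kF(kw)$ is the trapezoidal rule for $I=\int F$. By (18),

$$
|R(w)-I|\le w^2\int|F''|\le K\eta^{-13}w^2. \tag{20}
$$

Letting $w\to0$ in (19) and (20) gives $|I-1|\le\varepsilon$.

Put $\tau=\eta^{-7}\le T$. We compare $R(w_i)-R(2w_i)$ with $\psi(w_i)-\psi(2w_i)$ in three ranges.

- For $w_i>2$, both differences vanish.
- For $1/\tau\le w_i\le2$, they differ by at most $2\varepsilon$. By (15), there are at most $Ka\ln(2\tau)$ such weights.
- For $w_i<1/\tau$, the second difference vanishes. By (20), the first is at most $K\eta\,\tau^2w_i^2$ in modulus. By (15), these terms sum to at most $K\eta\,a\ln(2\tau)$.

By (18), the right-hand side of (17) is at most $Ka\eta$. Altogether,

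$$
|n_0-a|\le Ka(\varepsilon+\eta)\ln(1/\eta)\le Ka\,e^{-\kappa\sqrt{\ln T}}. \qquad ∎
$$

## Appendix B: Proof of the Upper Bound in Theorem 1

Let $a=d/2$. Uniform inputs give $\delta_d\le a\ln(\pi e/6)$, so we may assume that $a$ is large.

*Step 1: Sorting.* For a finite family of weights, let $\Xi=\prod_i(1+e^{-w_i})$, and let $M(u)$ be the number of binary vectors $\boldsymbol b$ with $\sum_iw_ib_i\le u$. Define

$$
r(u)=\big[\Gamma(a+1)M(u)/\Xi\big]^{1/a}.
$$

Append $k$ uniform bit-levels, sort all labels by increasing $S$, and map them to $x_0,x_1,\dots$ in this order. The index of $X$ is less than $2^kM(S)$, and $\mathbb H(X)=\ln(2^k\Xi)+\mathbb ES$. By (4) and $v_d=\pi^a/\Gamma(a+1)$, as $k\to\infty$,

$$
\mathbb E\|X+V\|^2\le(1+o(1))\,(2^k\Xi)^{1/a}\,\mathbb E\,r(S)/\pi .
$$

Consequently,

$$
\delta_d\le a\ln\frac{e\,\mathbb E\,r(S)}a-\mathbb ES\le\mathbb E[r(S)-S]. \tag{21}
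$$

*Step 2: Choice of weights.* Consider first the infinite family $w_j=2^{j/a}$, $j\in\mathbb Z$. Each octave contains between $a-1$ and $a+1$ weights, so $\mathbb ES<\infty$. For $\operatorname{Re}s>0$, put

$$
\Phi(s)=\prod_j\frac{1+e^{-sw_j}}{1+e^{-w_j}},
$$

so that $\varphi(t)=\Phi(1-\mathrm it)$. With $b=(\ln2)/a$ and $\gamma(z)=e^z/(1+\exp(e^z))$,

$$
-s\,\Phi'(s)/\Phi(s)=\sum_j\gamma(jb+\ln s).
$$

The function $\gamma$ is analytic in $|\operatorname{Im}z|\le3\pi/8$ and satisfies $|\gamma(z)|\le K|e^z|\exp(-\kappa|e^z|)$ there. Its integral along every horizontal line in this strip is $\ln2$.

We use the following result [18, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}z|<y_0$, tends to zero uniformly there, and has $L^1$ norm at most $A$ on each horizontal line. Then its trapezoidal sum with step $b$ differs from its integral by at most $2A/(e^{2\pi y_0/b}-1)$.

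Apply this to $\gamma(\cdot+\ln s)$ with $|\arg s|\le\pi/4$ and $y_0=\pi/8$. We get $|s\Phi'(s)/\Phi(s)+a|\le Ke^{-\kappa a}$. Integrating $\Phi'/\Phi$ from $1$ to $1-\mathrm it$ gives

$$
|\varphi(t)-(1-\mathrm it)^{-a}|\le K|t|e^{-\kappa a},\qquad|t|\le1 .
$$

For $|t|\ge1$, at least $a-1$ weights lie in $[\frac1{2|t|},\frac1{|t|}]$. By (14), $|\varphi(t)|\le Ke^{-\kappa a}$. In the same range, $|1-\mathrm it|^{-a}\le2^{-a/2}$.

Let $F_S$ be the distribution function of $S$. Let $F_a$ be that of the gamma density $u^{a-1}e^{-u}/\Gamma(a)$, which is at most one. Esseen's inequality [19, Sec. XVI.3] states that, for every $T>0$,

$$
\sup|F_S-F_a|\le\frac1\pi\int_{-T}^T\frac{|\varphi(t)-(1-\mathrm it)^{-a}|}{|t|}\,dt+\frac{24}{\pi T}.
$$

With $T=e^a$, we obtain, for an absolute constant $\kappa_1\in(0,\frac12]$,

$$
\epsilon:=\sup|F_S-F_a|\le Ke^{-\kappa_1a}. \tag{22}
$$

The sums over $|j|\le j_0$ converge to $S$ as $j_0\to\infty$, and $F_a$ is continuous. Hence (22), with a larger $K$, also holds for some finite subfamily. We use this subfamily from now on.

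*Step 3: Evaluating (21).* We have $M(u)/\Xi=\int_{[0,u]}e^v\,dF_S(v)$. Integration by parts and (22) give

$$
r(u)^a\le u^a+2\epsilon\,\Gamma(a+1)e^u .
$$

Let $\beta^2=\kappa_1/2$. For $|u/a-1|\le\beta$, Stirling's formula gives $\Gamma(a+1)e^uu^{-a}\le K\sqrt a\,e^{a\beta^2}$. Thus $r(u)-u\le Ke^{-\kappa a}$ in this range.

By (22) and the Chernoff bound for the gamma law, $\Pr[|S/a-1|>\beta]\le Ke^{-\kappa a}$. On this event we use $M(u)/\Xi\le e^u$, which implies $r(u)\le ae^{u/a}$. For $a\ge4$,

$$
\ln\mathbb E\,e^{2S/a}\le\sum_je^{-w_j}\big(e^{2w_j/a}-1\big)\le\frac2a\sum_jw_je^{-w_j/2}\le K .
$$

Hence $\mathbb E\,r(S)^2\le Ka^2$. By the Cauchy–Schwarz inequality, the event contributes at most $Ke^{-\kappa a}$ to (21). ∎

## Appendix C: Proof of Theorem 2

Write $Z/\Delta=N+A$ with $N\in\mathbb Z^d$ and $A\in[-\frac12,\frac12)^d$. The output $Y$ is equivalent to the pair $(X+N,A)$, and $(N,A)$ is independent of $X$. Therefore $\mathbb I(X;Y)=\mathbb H(X+N|A)-\mathbb H(N|A)$, and

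$$
\mathbb H(X)\le\mathbb I(X;Y)+\mathbb H(N|A)\le\mathbb H(X+N)=\frac d2\ln(2\pi es^2)-\delta(X+N), \tag{23}
$$

where $s^2=\frac1d\mathbb E\|X+N\|^2+\frac1{12}\le\mathsf P/\Delta^2+O(1)$.

MB inputs attain $\mathbb H(X)=d\,h_{\mathsf P}+o(1)$. By (23),

$$
\mathsf C(\mathsf P)=h_{\mathsf P}-\mathbb H(N|A)/d+o(1).
$$

For even $d$, independent levels attain the same value by (10).

For odd $d$, we show that the noise $N$ can be deconvolved. Let $\nu$ be its distribution and $\nu_1$ the distribution of one coordinate. Put $H(y)=y^{-1}e^{-y^2/(2\Delta^2)}$. For $0<\omega<2\pi$, Poisson summation gives

$$
\sum_n\nu_1(n)e^{\mathrm in\omega}=2\sin\frac\omega2\,\sum_{j\ge0}(-1)^j\big[H(\omega+2\pi j)+H(2\pi-\omega+2\pi j)\big].
$$

This is positive because $H$ is strictly decreasing. At $\omega=0$ the left-hand side is one. By Wiener's lemma, a summable sequence whose Fourier series has no zero has a summable convolution inverse. Thus $\nu_1$, and hence $\nu$, has such an inverse. Let $W$ be the $\ell^1$ norm of the inverse of $\nu$. It depends only on $d$ and $\Delta$.

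Consider any sequence of inputs with independent levels and $\mathsf P\to\infty$. Along a subsequence on which $s$ is bounded, the gap to $\mathsf C(\mathsf P)$ diverges by (23). We may therefore assume $s\to\infty$, so that $\|g_s*\nu-g_s\|_1\to0$. The density of $X+N+V$ is $f*\nu$. By (3) and Pinsker's inequality,

$$
e^{-Kd\ln^2(2d)}\le\|f-g_s\|_1\le W\|f*\nu-g_s*\nu\|_1\le W\sqrt{2\delta(X+N)}+o(1).
$$

So $\liminf\delta(X+N)$ is at least a positive constant that depends only on $d$ and $\Delta$. The claim follows from (23). ∎

## Appendix D: Proof of Theorem 3

We use the bound $H_2(p)+p\ln2\le3\sqrt p$, where $H_2$ is the binary entropy function.

*Tiles.* Partition $\mathbb R^d$ into the cubes $2^k(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $\Theta$ be the tile containing $X$, and suppose that $X$ is uniform given $\Theta$. Let $D$ indicate that $Y/\Delta$ lies outside $\Theta$. With $Q$ the Gaussian tail function, the union bound gives

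$$
\Pr[D=1]\le d\,q\,2^{-k},\qquad q:=2\sum_{j\ge0}Q\big((j+\tfrac12)\Delta\big).
$$

We have $\mathbb H(B_i|Y)\le\mathbb H(D)+\mathbb H(B_i|Y,D)$, and $Y$ determines $\Theta$ when $D=0$. Hence

$$
\mathbb H(B_i|Y,\Theta)\le\mathbb H(B_i|Y)\le\mathbb H(B_i|Y,\Theta)+3\sqrt{d\,q\,2^{-k}}. \tag{24}
$$

*Properties of $U$.* Consider BRGC labeled $2^m$-ASK with $m>k$. On each tile, the $k$ finest levels form a BRGC or its reflection, and the other levels are constant. If $X$ is uniform given $\Theta$, the terms $\mathbb H(B_i|Y,\Theta)$ of the $k$ finest levels therefore sum to $U_k$, and the other terms vanish.

For uniform ASK, the left inequality in (24) now gives $U_m\ge U_k$. Thus $U_k\to U$. The $(j+1)$th finest level is constant on tiles of side $2^j$, so the right inequality gives

$$
U(\Delta)\le3\sum_{j\ge0}\sqrt{q\,2^{-j}}\le11\sqrt q .
$$

This is finite and tends to zero as $\Delta\to\infty$.

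*Statement 2).* For the input (9), we have $\sum_i\mathbb H(B_i|Y,\Theta)=d\,U_k$. There are $O(\ln\mathsf P)$ levels, and the error term in (24) is $O(\mathsf P^{-1/8})$. By (1) and (10), the rate per dimension is $h_{\mathsf P}-U(\Delta)+o(1)$. Statement 2) thus follows from statement 1).

*Statement 1).* Two input distributions at total variation distance $p$ are mixtures with a common component of weight $1-p$. Conditioning on the mixture index shows that their values of $\mathbb H(B_i|Y)$ differ by at most $H_2(p)+p\ln2\le3\sqrt p$.

An MB distribution is unimodal. If its largest probability is $p_{\max}$, averaging it over each tile moves it by at most $2^kp_{\max}$ in total variation. This changes each $\mathbb H(B_i|Y)$ by at most

$$
3\sqrt{2^kp_{\max}}. \tag{25}
$$

For the lower bound, take $m=\lceil\log_2\mathsf P\rceil$ and the MB distribution with power $\mathsf P$. Comparing its sums with Gaussian integrals gives $\mathbb H(X)=h_{\mathsf P}+o(1)$ and $p_{\max}=O(\mathsf P^{-1/2})$. With $k=\lfloor\frac14\log_2\mathsf P\rfloor$, the bounds (24) and (25) give $\sum_i\mathbb H(B_i|Y)=U(\Delta)+o(1)$.

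For the upper bound, take MB inputs whose rates are within $o(1)$ of $\mathsf R_{\rm MB}(\mathsf P)$. By the lower bound, their entropies diverge. Hence $m\to\infty$, $\lambda\to0$, and $p_{\max}\to0$. Fix $k$ and keep only the $k$ finest levels. By (24) and (25),

$$
\liminf\sum_i\mathbb H(B_i|Y)\ge U_k .
$$

By (2), we also have $\mathbb H(X)\le h_{\mathsf P}+o(1)$. Letting $k\to\infty$ proves statement 1).

*Statement 3).* By the definition of $\delta_d$, every admissible input with independent levels satisfies

$$
\frac1d\,\mathbb I(X;Y)\le\frac1d\,\mathbb H(X)\le\frac12\ln\Big(2\pi e\Big(\frac{\mathsf P}{\Delta^2}+\frac1{12}\Big)\Big)-\frac{\delta_d}d=h_{\mathsf P}-\frac{\delta_d}d+o(1).
$$

Combining this with statement 1) completes the proof. ∎

## References

[1] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

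[2] A. Martinez, A. Guillén i Fàbregas, G. Caire, and F. Willems, "Bit-interleaved coded modulation revisited: A mismatched decoding perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[3] G. Böcherer, "Achievable rates for shaped bit-metric decoding," arXiv:1410.8075.

[4] A. Guillén i Fàbregas and A. Martinez, "Bit-interleaved coded modulation with shaping," in *Proc. IEEE Inf. Theory Workshop*, 2010. See also arXiv:1001.3036.

[5] G. Böcherer, F. Steiner, and P. Schulte, "High throughput probabilistic shaping with product distribution matching," arXiv:1702.07510.

[6] M. Pikus and W. Xu, "Bit-level probabilistically shaped coded modulation," *IEEE Commun. Lett.*, vol. 21, no. 9, 2017.

[7] F. Steiner, G. Böcherer, and P. Schulte, "Approaching waterfilling capacity of parallel channels by higher order modulation and probabilistic amplitude shaping," arXiv:1804.01922.

[8] E. Agrell and A. Alvarado, "Signal shaping for BICM at low SNR," arXiv:1202.6404.

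[9] A. Painsky, S. Rosset, and M. Feder, "Generalized independent component analysis over finite alphabets," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[10] A. R. Calderbank and L. H. Ozarow, "Nonequiprobable signaling on the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 36, no. 4, 1990.

[11] P. Larsson, "Golden angle modulation: Geometric- and probabilistic-shaping," arXiv:1708.07321.

[12] G. Marsaglia, "Random variables with independent binary digits," *Ann. Math. Statist.*, vol. 42, no. 6, 1971.

[13] O. O. Koyluoglu, K. Appaiah, H. Si, and S. Vishwanath, "Expansion coding: Achieving the capacity of an AEN channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

[14] F. R. Kschischang and S. Pasupathy, "Optimal nonuniform signaling for Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[15] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press, 2007.

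[16] A. E. Ingham, "Some Tauberian theorems connected with the prime number theorem," *J. London Math. Soc.*, vol. 20, 1945.

[17] A. Lindner, L. Pan, and K. Sato, "On quasi-infinitely divisible distributions," *Trans. Amer. Math. Soc.*, vol. 370, 2018.

[18] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, no. 3, 2014.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
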